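# Graphon estimation at bounded degree using one uncalibrated covariate

Claude

*Autonomous unpublished manuscript*

## Summary

We study estimation of a bounded graphon from one network on $n$ nodes whose mean degree need not grow. From the adjacency matrix alone this is in general impossible, even with two blocks. We show that one covariate per node removes the obstruction. The covariate may be binary and its link to the latent position may be unknown, provided that edges depend only on the latent positions. For every bounded graphon and almost every link, a minimum-norm estimator built from tree counts is consistent whenever the mean degree is at least $n^{-o(1)}$, and this threshold is exact. No smoothness, rank or eigenvalue condition is needed. For complete proxies, which include additive errors of unknown distribution, there is no exceptional set of links. At constant mean degree we obtain two rates. With two bounded derivatives, a design density bounded above and below, and a binary covariate whose link is randomly perturbed, the minimax integrated absolute error is $1/\log n$ up to powers of $\log\log n$. For any bounded graphon and almost every link, each nonzero eigenvalue can be estimated at rate $n^{-1/2+o(1)}$, however far it lies below the Kesten–Stigum threshold.

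*Some key words*: Exchangeable network; Graphon estimation; Kesten–Stigum threshold; Measurement error; Minimax rate.

## 1. Introduction

The graphon is the standard nonparametric model for an unlabelled network. Its estimation is well understood when the mean degree grows with the number of nodes (e.g., Olhede & Wolfe, 2014; Gao et al., 2015; Klopp et al., 2017), and every bounded graphon can then be estimated consistently (Borgs et al., 2021). Many observed networks are large but have few edges per node. The school network analysed by Chandna et al. (2021), for example, has 987 students and a mean degree below nine.

At a constant mean degree $d$, much less is possible. A symmetric two-block model with second eigenvalue $\lambda$ is contiguous to a model with no blocks when $d\lambda^2<1$, that is, below the Kesten–Stigum threshold (Mossel et al., 2015). For graphons with constant degree function, Abbe et al. (2023) estimate the spectral components above this threshold, assuming that the corresponding eigenvalues are simple. Densities of trees remain estimable at any constant degree, but they determine a graphon only up to fractional isomorphism (Grebík & Rocha, 2022). Bickel et al. (2011) showed that they identify the graphon if every eigenvalue is simple and no eigenfunction has mean zero. They left open the construction of a consistent nonparametric estimator from such counts; see their §6.1.

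Chandna et al. (2021) proposed treating a node covariate as a proxy for the latent position, through the model $x_i=\xi_i+\epsilon_i$. Their error bounds extend to very sparse networks, but concern an oracle that knows the order of the positions. Moreover, a covariate such as school grade is discrete and has no known calibration to the latent scale. This raises the question of whether an observed, uncalibrated covariate can replace the oracle in the sparse regime. Related work uses covariates to improve neighbourhood smoothing (Su et al., 2020), or to classify nodes in sparse block models whose parameters are known (Mossel & Xu, 2015; Stegehuis & Massoulié, 2018).

We show that one bit per node is enough to recover the whole graphon, although it cannot locate any individual node. For every bounded graphon, almost every link makes the graphon identifiable from trees marked by the covariate. A single estimator is then consistent down to mean degree $n^{-o(1)}$, a range that includes networks with no giant component, and no estimator succeeds throughout this class at lower densities. For smooth graphons and randomly perturbed links we determine the minimax rate at constant degree up to powers of $\log\log n$. That rate is slow, but eigenvalues can be estimated at nearly the parametric rate.

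Two ideas drive the proofs. A Vandermonde identity shows that a generic covariate generates every eigenspace, whatever its dimension. Minimizing the norm of the fitted graphon then removes any structure that the trees do not detect. Tree counts and joint moments of eigenfunctions were used by Bickel et al. (2011) and Abbe et al. (2023). Passing from moments to Wasserstein distance by polynomial approximation follows Kong & Valiant (2017) and Wu & Yang (2020), and perturbing the link at random is a form of smoothed analysis (Spielman & Teng, 2004). All proofs are in the Supplementary Material below.

## 2. Preliminaries

**Definition 1.** *Let $(\xi_i,x_i)$ $(i=1,\ldots,n)$ be independent and identically distributed in $[0,1]^2$, where the law $\mu$ of $\xi_i$ has a density between $1/2$ and $2$. Given these variables, the $A_{ij}=A_{ji}$ $(i<j)$ are independent $\mathrm{Ber}\{\rho_nf(\xi_i,\xi_j)\}$ trials. The graphon $f$ is symmetric and measurable, with $0\le f\le M$, $\iint f\,d\mu\,d\mu=1$ and $0<\rho_n\le 1/M$. The link is $q(u)=E(x_i\mid\xi_i=u)$.*

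We observe $A$ and $x_1,\ldots,x_n$, while $f$, $\mu$, $q$, $M$ and $\rho_n$ are unknown. A graphon is always understood together with its design $\mu$. A change of variable makes $\mu$ uniform, so this freedom adds generality only when smoothness is imposed. Write

$$
d_n=n\rho_n,\qquad \bar d_n=\min(d_n,1),\qquad \ell_n=\frac{\log n}{\log\{(\log n)/\bar d_n\}}. \tag{1}
$$

Then $\ell_n\to\infty$ if and only if $d_n\ge n^{-o(1)}$, and $\ell_n\sim\log n/\log\log n$ at constant degree.

Error is measured up to relabelling, by

$$
\delta_p(f,g)=\inf\,\{E|f(U,V)-g(U',V')|^p\}^{1/p}\qquad(p=1,2).
$$

The infimum is over couplings $(U,U')$ of the two designs, and $(V,V')$ is an independent copy of $(U,U')$. Thus $\delta_2^2$ is the integrated squared error, and $\delta_1\le\delta_2$ is the integrated absolute error.

Let $Tg(u)=\int f(u,v)g(v)\,d\mu(v)$. Its nonzero eigenvalues are ordered as $|\lambda_1|\ge|\lambda_2|\ge\cdots$, with orthonormal eigenfunctions $\phi_j$. These are bounded, since $\|Tg\|_\infty\le M\|g\|_2$.

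## 3. Methodology

### 3.1. Marked trees

A marked tree $\tau$ is a finite tree with a distinguished, possibly empty, set of vertices. We write $|\tau|$ for its number of edges. Its density is

$$
t(\tau;f,q)=\int\prod_{ab\text{ an edge}}f(u_a,u_b)\prod_{a\text{ marked}}q(u_a)\prod_a d\mu(u_a). \tag{2}
$$

Such quantities are sums of homomorphism densities of a coloured graphon (e.g., Janson et al., 2026). If an unmarked vertex is chosen as root and held at $u$, the remaining integral is a function $\psi_\tau(u)$. A *feature* is a finite linear combination of such functions. Features form the smallest algebra that contains the constants and is closed under $\psi\mapsto T\psi$ and $\psi\mapsto T(q\psi)$.

**Definition 2.** *The link $q$ resolves $f$ if every $\phi_j$ is a limit of features in $L^\infty(\mu)$.*

This is a nonlinear analogue of controllability for graphs (Godsil, 2012). For example, take two equal blocks, so that $f(u,v)=1+\lambda z(u)z(v)$ with $z=\pm1$, and put $b=\int qz\,d\mu$. Then $Tq$ is a constant plus $\lambda bz$, so $q$ resolves $f$ whenever $b\ne0$. Covariates at the ends of paths with one and two edges have covariances $\lambda b^2$ and $\lambda^2b^2$, whose ratio is $\lambda$. A covariate independent of position is of no help, so some links must be excluded. Our first result shows that the exclusions are negligible for every graphon.

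**Theorem 1.** *Fix any graphon as in Definition 1.*

(i) *The links that resolve $f$ contain a dense $G_\delta$ subset of $\{q:0\le q\le1\}$ in the $L^1(\mu)$ metric.*

(ii) *Let $e_0,e_1,\ldots$ have dense span in $L^1(\mu)$, and let $q=\bar q+\sum_k\zeta_ke_k$, where $\bar q$ is fixed and the $\zeta_k$ are independent and have densities. Suppose that, almost surely, the series converges in $L^1(\mu)$ and $0\le q\le1$. Then $q$ resolves $f$ almost surely.*

### 3.2. Minimum-norm estimator

Let $\hat\rho_n=\binom n2^{-1}\sum_{i<j}A_{ij}$. We estimate (2) by

$$
\hat t(\tau)=\hat\rho_n^{-|\tau|}\ \operatorname*{ave}_{\iota}\ \prod_{ab\text{ an edge}}A_{\iota(a)\iota(b)}\prod_{a\text{ marked}}x_{\iota(a)}, \tag{3}
$$

where the average is over one-to-one maps $\iota$ from the vertices of $\tau$ to $\{1,\ldots,n\}$. Define $\hat\ell_n$ by substituting $\hat\rho_n$ in (1).

A candidate $(g,s)$ consists of a symmetric function $g\ge0$ and a link $0\le s\le1$, with uniform design. Both are step functions with rational values on a partition of $[0,1]$ into equal intervals. The candidate is feasible if

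$$
|t(\tau;g,s)-\hat t(\tau)|\le n^{-1/4}\quad\text{whenever }|\tau|\le\max(1,\hat\ell_n/20). \tag{4}
$$

The estimator $(\hat f,\hat q)$ minimizes $\|g\|_2^2$ subject to (4). More precisely, it is the first feasible candidate, in a fixed enumeration, that comes within $n^{-1/4}$ of the infimum. If the network has no edges or no candidate is feasible, we set $\hat f=1$. No model parameter is needed as input.

## 4. Consistency and rates

### 4.1. The sparsity threshold

**Theorem 2.** (i) *If $\ell_n\to\infty$ and $q$ resolves $f$, then $\delta_2(\hat f,f)\to0$ in probability.*

(ii) *Suppose that $\ell_n\not\to\infty$, and that the covariate is binary with any fixed link $q$. No estimator is $\delta_1$-consistent for all $(f,\mu)$ that $q$ resolves, even if $q$ and $\rho_n$ are known.*

*Remark* 1. If every nonzero eigenvalue is simple and $\int\phi_j\,d\mu\ne0$ for all $j$, then every link resolves $f$, including a constant one. For bounded graphons, Theorem 2 therefore also supplies the covariate-free estimator sought by Bickel et al. (2011).

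With a richer covariate, the analyst can supply the randomness required by Theorem 1. Suppose that a real variable $y_i$ takes the place of $x_i$ in Definition 1. Call it a *complete proxy* if $E\{g(\xi_i)\mid y_i\}=0$ implies $g=0$ almost everywhere, for bounded $g$. Conditions of this type are standard for nonclassical measurement error (Hu & Schennach, 2008). Enumerate the rationals as $s_0,s_1,\ldots$, draw independent $\zeta_k\sim\mathrm{Un}[-1,1]$ independently of the data, and compute $\hat f$ from

$$
x_i=\tfrac12+\sum_{k\ge0}2^{-k-2}\zeta_k1(y_i\le s_k). \tag{5}
$$

**Corollary 1.** *If $\ell_n\to\infty$, this estimator is $\delta_2$-consistent for every bounded graphon and every complete proxy. If $\ell_n\not\to\infty$, no estimator has that property. Complete proxies include $y_i=H\{G(\xi_i)+\epsilon_i\}$, where $G$ and $H$ are unknown one-to-one measurable functions, $G$ is bounded, and $\epsilon_i$ is independent of $\xi_i$ with any distribution.*

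Taking $G$ and $H$ to be the identity gives the covariate model of Chandna et al. (2021).

### 4.2. The minimax rate

For $\alpha>0$ and $M\ge2$, let $\mathcal F(\alpha,M)$ consist of the pairs $(f,\mu)$ in Definition 1 with the following property. For each $v$, the derivatives of $f(\cdot,v)$ up to order $\lceil\alpha\rceil-1$ are bounded by $M$, and the last is Hölder with exponent $\alpha-\lceil\alpha\rceil+1$ and constant $M$. We allow the worst graphon in this class, and draw the link as

$$
q(u)=\bar q(u)+\sigma\sum_{i\ge0}(i+1)^{-\gamma}\zeta_i\cos(i\pi u), \tag{6}
$$

with independent $\zeta_i\sim\mathrm{Un}[-1,1]$. Here $\sigma>0$, $\gamma>1$, and $\bar q$ is any measurable function for which $q$ always lies in $[0,1]$. The perturbation may be arbitrarily small and may have any finite degree of smoothness. Expectations in the next theorem are over both the link and the data.

**Theorem 3.** (i) *If $\ell_n\to\infty$ then, for all large $n$ and a constant $C=C(\alpha,M,\gamma,\sigma)$,*

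$$
\sup_{\mathcal F(\alpha,M)}E\,\delta_1(\hat f,f)\le C\left\{\frac{(\log\ell_n)^7}{\ell_n}\right\}^{\min(1,\alpha/2)}.
$$

(ii) *If the covariate is binary and $d_n\le(\log n)^{1/2}$ then, for all large $n$ and an absolute constant $c>0$,*

$$
\inf_{\tilde f}\sup_{\mathcal F(\alpha,M)}E\,\delta_1(\tilde f,f)\ge\frac c{1+\ell_n}.
$$

*The lower bound holds even if $\tilde f$ may use $q$ and $\rho_n$.*

At constant degree and for every $\alpha\ge2$, the minimax risk with a binary covariate thus lies between constant multiples of $\log\log n/\log n$ and $(\log\log n)^8/\log n$. Up to this gap, ignorance of the link costs nothing, and smoothness beyond the two derivatives assumed by Chandna et al. (2021) gains nothing.

*Remark* 2. The bounds do not match for $\alpha<2$. The lower bound varies $\mu$, and we do not prove it for the subclass with exactly uniform design. We also make no claim that $\hat f$ can be computed in polynomial time.

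### 4.3. Eigenvalues and subgraph densities

Important summaries of the graphon can be estimated much faster than the graphon itself. Let $\Delta_n=\lceil\log\log\log n\rceil$, and let $\Psi$ list the functions $\psi_\tau$ for rooted trees with at most $(\log n)/\Delta_n$ edges and maximum degree at most $\Delta_n$. The entries of the symmetric matrices

$$
G=\int\Psi\Psi^{\rm T}d\mu,\qquad H=\int\Psi(T\Psi)^{\rm T}d\mu
$$

are marked tree densities, so (3) gives estimates $\hat G$ and $\hat H$. Put $\eta_n=n^{-1/2+\Delta_n^{-1/2}}$. Let $\hat\lambda_j^+$ be the $j$th largest eigenvalue of $(\hat G+\eta_nI)^{-1}(\hat H-\eta_nI)$, or zero if $\hat G+\eta_nI$ is not positive definite.

**Theorem 4.** *Suppose that $\liminf d_n>0$ and that $q$ resolves $f$. If $\lambda_j^+$ is the $j$th largest positive eigenvalue of $T$, counted with multiplicity and with $j$ fixed, then $|\hat\lambda_j^+-\lambda_j^+|\le n^{-1/2+o(1)}$ with probability tending to one. Replacing $\hat H$ by $-\hat H$ estimates the moduli of the negative eigenvalues at the same rate.*

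**Proposition 1.** *Suppose also that $f$ has finite rank. Then the homomorphism density in $f$ of any fixed graph can be estimated with error $O_p(n^{-1/2})$ from the counts (3) for trees up to a sufficiently large fixed size, which depends on $f$, $q$ and the graph.*

In particular, the triangle density of a block model is estimable at the parametric rate for almost every link, although a network of constant mean degree contains only $O_p(1)$ triangles.

## Supplementary material

Constants $C$ may change from line to line. They depend only on $M$ in §§S1–S3, also on $\alpha,\gamma,\sigma$ in §S5, and on the fixed model and $\liminf d_n$ in §S6. Unsubscripted norms are Euclidean or operator norms, and $W_p$ is the Wasserstein distance between the laws of its arguments.

### S1. Tree counts

Let $\tilde t(\tau)$ be (3) with $\rho_n$ in place of $\hat\rho_n$. It is unbiased for $t(\tau;f,q)$.

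**Lemma S1.** *If $\tau$ has at most $n/2$ vertices and maximum degree at most $\Delta\ge1$, then $\operatorname{var}\tilde t(\tau)\le Cn^{-1}(C\Delta/\bar d_n)^{|\tau|}$.*

*Proof.* Put $v=|\tau|+1$. The variance is the average covariance of the terms indexed by two maps $\iota$ and $\iota'$. Terms with disjoint images are independent. If the two copies of $\tau$ intersect and share $b$ edges, the covariance is at most $M^{2|\tau|}\rho_n^{-b}$.

Fix $\iota$ and draw $\iota'$ uniformly. When the copies intersect, the vertices and edges that $\iota'$ sends into the first copy form a subforest of $\tau$ with $b$ edges, $c\ge1$ components and $b+c$ vertices. There are at most $4^v$ subforests. Each has at most $v^c\Delta^b$ embeddings in the first copy, and $\iota'$ agrees with a given embedding with probability at most $(2/n)^{b+c}$. The variance is therefore at most

$$
4^vM^{2|\tau|}\max_{c\ge1,\ b\le|\tau|}(2v/n)^c(2\Delta/d_n)^b\le4^vM^{2|\tau|}(2v/n)(2\Delta/\bar d_n)^{|\tau|}.\qquad\square
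$$

Suppose that $\ell_n\to\infty$. There are at most $C^{s+1}$ marked trees, rooted or not, with at most $s$ edges. Since $\ell_n=o(\log n)$, there are $n^{o(1)}$ with $|\tau|\le\ell_n/10$, and each has $\operatorname{var}\tilde t(\tau)\le n^{-9/10+o(1)}$. By Chebyshev's inequality, all these estimates have error at most $n^{-1/3}$ on an event $\mathcal E_n$ of probability at least $1-n^{-1/5}$, for large $n$.

For a single unmarked edge, $\tilde t=\hat\rho_n/\rho_n$. Also $t(\tau;f,q)\le M^{|\tau|}=n^{o(1)}$. On $\mathcal E_n$ it follows that $\hat\ell_n/\ell_n\to1$ and that the corresponding $\hat t(\tau)$ have error at most $n^{-1/4}/2$. After transformation to uniform design, $(f,q)$ is an $L^2$ limit of uniformly bounded candidates, and those close enough are feasible. With $L=\lfloor\ell_n/30\rfloor$ we have $2n^{-1/4}\le e^{-2L}$ for large $n$. Hence, on $\mathcal E_n$,

$$
|t(\tau;\hat f,\hat q)-t(\tau;f,q)|\le e^{-2L}\quad(|\tau|\le L),\qquad\|\hat f\|_2^2\le\|f\|_2^2+e^{-2L}. \tag{S1}
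$$

These statements are uniform over models with a given $M$.

We regard a feature $\psi=\sum b_\tau\psi_\tau$ as a formal sum, and write $\psi'$ for its evaluation in the fitted model. It has *cost* at most $s$ if all its trees have at most $s$ edges and $\sum|b_\tau|\le e^s$. Costs add under multiplication. By (S1),

$$
\left|\int\psi\,d\mu-\int\psi'\,du\right|\le e^{-L}\quad\text{if $\psi$ has cost at most $L$}. \tag{S2}
$$

### S2. Proof of Theorem 1

Let $\mathcal A$ be the closure of the features in $L^\infty(\mu)$. It is an algebra, closed under $T$ and $\psi\mapsto T(q\psi)$. Fix an eigenvalue $\lambda\ne0$. Let $P$ be the orthogonal projection onto its eigenspace, and relabel an orthonormal basis of that space as $\phi=(\phi_1,\ldots,\phi_r)^{\rm T}$.

As $\lambda$ is isolated, there are polynomials $p_m$ converging to $\lambda^{-1}1_{\{\lambda\}}$ uniformly on the spectrum of $T$. Then $Tp_m(T)g\to Pg$ in $L^\infty$ for each $g\in L^2$. Consequently $P\psi$ and $P(q\psi)$ belong to $\mathcal A$ whenever $\psi$ does. The inclusion $P1\in\mathcal A$ proves Remark 1.

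It also follows that $Pq\in\mathcal A$, and then that $P\{q(Pq)^{l-1}\}\in\mathcal A$ for $l=1,\ldots,r$. These functions span the eigenspace if

$$
D_\lambda(q)=\det\left\{\int\phi_j\,q\,(Pq)^{l-1}d\mu\right\}_{j,l=1}^r\ne0.
$$

Since $\phi$ is bounded, $D_\lambda$ extends to a continuous homogeneous polynomial on $L^1(\mu)$, of degree $r(r+1)/2$.

This polynomial is not identically zero. The support of the law of $\phi(\xi_1)$ spans $\mathbb R^r$, so it contains linearly independent vectors $v_1,\ldots,v_r$. Let $\kappa_i$ be the indicator of $\{\|\phi-v_i\|<\epsilon\}$, normalized to have $\mu$-integral one. For $c\in\mathbb R^r$, put $z_i=\sum_lv_i^{\rm T}v_lc_l$. As $\epsilon\to0$, the matrix defining $D_\lambda(\sum c_i\kappa_i)$ tends to $(\sum_ic_iv_{ij}z_i^{l-1})_{j,l}$, whose determinant is

$$
\det(v_1,\ldots,v_r)\prod_ic_i\prod_{i<l}(z_l-z_i).
$$

The map $c\mapsto z$ is invertible, so every linear factor is a nonzero form in $c$. Thus $D_\lambda(w)\ne0$ for some bounded $w$.

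For (i), $D_\lambda(1/2+aw)$ is a polynomial in $a$ with nonzero leading coefficient, so $D_\lambda(q_1)\ne0$ for some link $q_1$. On the segment joining any link to $q_1$, $D_\lambda$ has finitely many zeros. Hence $\{D_\lambda\ne0\}$ is open and dense among links. Baire's theorem applies to the countably many eigenvalues.

For (ii), continuity gives a $K$ such that $D_\lambda$ does not vanish identically on the span of $e_0,\ldots,e_K$. Given $(\zeta_k)_{k>K}$, $D_\lambda(q)$ is a polynomial in $\zeta_0,\ldots,\zeta_K$ whose part of highest degree is $D_\lambda(\sum_{k\le K}\zeta_ke_k)$. It is therefore nonzero almost surely, simultaneously for all $\lambda$. $\square$

### S3. Consistency

**Lemma S2.** *Suppose that (S1) holds with $L$ large. Let $r\le L$, and let $\psi_1,\ldots,\psi_r$ be features of cost at most $L/3$ with $\|\psi_j-\phi_j\|_\infty\le\epsilon\le1/(4r)$. Regard $X=(\lambda_j\psi_j)_{j\le r}$ and $X'=(\lambda_j\psi'_j)_{j\le r}$ as random vectors under their respective designs. Then, for $p=1,2$,*

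$$
\delta_p(\hat f,f)\le2\Big(\sum_{j>r}\lambda_j^2\Big)^{1/2}+Cr\epsilon+Ce^{-L/3}+4W_p(X,X').
$$

*Proof.* Put $f_\psi(u,v)=\sum_{j\le r}\lambda_j\psi_j(u)\psi_j(v)$, and define $f'_\psi$ from the $\psi'_j$ with the same $\lambda_j$. Then $\|f-f_\psi\|_2\le(\sum_{j>r}\lambda_j^2)^{1/2}+3Mr\epsilon$, and

$$
\|f-f_\psi\|_2^2=\|f\|_2^2-2\sum_j\lambda_j\int\psi_jT\psi_j\,d\mu+\sum_{j,l}\lambda_j\lambda_l\Big(\int\psi_j\psi_l\,d\mu\Big)^2.
$$

The same identity holds in the fitted model. We compare the first terms using the norm inequality in (S1), and the others using (S2), to obtain

$$
\|\hat f-f'_\psi\|_2^2\le\|f-f_\psi\|_2^2+Cr^2e^{-L}.
$$

It remains to compare $f_\psi$ with $f'_\psi$. Write $\psi=(\psi_j)_{j\le r}$. For $a\in\mathbb R^r$ we have $\|a^{\rm T}\psi\|_2\le5\|a\|/4$, and so $\|a^{\rm T}\psi'\|_2\le2\|a\|$ by (S2). Any coupling of $X$ and $X'$ lifts to a coupling $(U,U')$ of the designs. For an independent copy $(V,V')$,

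$$
f_\psi(U,V)-f'_\psi(U',V')=\{X(U)-X'(U')\}^{\rm T}\psi(V)+\psi'(U')^{\rm T}\{X(V)-X'(V')\}.
$$

Conditioning on $(U,U')$ in the first term and on $(V,V')$ in the second gives $\delta_p(f_\psi,f'_\psi)\le4W_p(X,X')$. $\square$

*Proof of Theorem 2*(i). Fix $r$ and $\epsilon$, and choose the $\psi_j$ by Definition 2. Their costs are fixed while $L\to\infty$. Along any sequence of fitted models satisfying (S1), every joint moment of $X'$ converges to that of $X$, by (S2). As $X$ is bounded, the method of moments gives weak convergence. Second moments also converge, so $W_2(X,X')\to0$. Apply Lemma S2, let $\epsilon\to0$, and then let $r$ increase to the rank of $T$. $\square$

*Proof of the positive assertions in Corollary 1.* The link of (5) has the form in Theorem 1(ii), with $e_k(u)=\operatorname{pr}(y_i\le s_k\mid\xi_i=u)$. A bounded $g$ orthogonal to every $e_k$ satisfies $E\{g(\xi_i)\mid y_i\}=0$ and so vanishes. By the Hahn–Banach theorem, the $e_k$ have dense span in $L^1(\mu)$. Theorems 1 and 2(i) give consistency conditionally on almost every $(\zeta_k)$, and hence unconditionally.

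In the additive example, $E\{g(\xi_i)\mid y_i\}=0$ implies $E\{g(\xi_i)e^{\mathrm itG(\xi_i)}\}E(e^{\mathrm it\epsilon_i})=0$ for all real $t$. The second factor is nonzero near $t=0$ and the first is entire, so the first vanishes identically. Thus $E\{g(\xi_i)\mid G(\xi_i)\}=0$, and $g=0$ because $G$ is one-to-one. $\square$

### S4. Lower bounds

Take $f(u,v)=u+v$ and designs with mean $1/2$. Every link resolves this graphon, because $1$ and $T1=u+1/2$ span the range of $T$. By Jensen's inequality, the $\delta_1$ distance between two graphons is at least the $W_1$ distance between the laws of their degree functions. Distinct designs therefore give graphons at positive distance.

Generate $A$ by drawing an independent Erdős–Rényi graph $A^+$ with edge probability $2\rho_n$, and keeping its edge $ij$ with probability $(\xi_i+\xi_j)/2$. Suppose that $A^+$ has maximum degree at most $J$. The probability of each value of $A$, given $A^+$ and the positions, is then a polynomial of degree at most $J$ in each $\xi_i$. Given $A^+$, the law of the data therefore depends on the model only through the measures

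$$
E\{\xi_1^k1(x_1\in\cdot)\}\qquad(k=0,\ldots,J). \tag{S3}
$$

Take $J=\lceil6\ell_n\rceil$ and put $R=(\log n)/\bar d_n$. If $d_n\le(\log n)^{1/2}$, then $J/d_n\ge6R^{1/2}/\log R\ge2eR^{1/3}$ for large $n$. The maximum degree of $A^+$ exceeds $J$ with probability at most

$$
n(2ed_n/J)^J\le nR^{-2\ell_n}=1/n. \tag{S4}
$$

Let $m=4(J+1)$. For $a\in[-1,1]^m$, let $\mu_a$ have density $1+(a_i/2)\cos(2\pi mu)$ on $I_i=[(i-1)/m,i/m)$. Its distribution function on $I_i$ is $F_a(u)=u+a_i\sin(2\pi mu)/(4\pi m)$, so its mean is $1/2$. For a binary covariate with link $q$, (S3) consists of $m/2$ affine functions of $a$. They are constant along a subspace $\mathcal V_q$ of dimension at least $m/2$.

*Proof of Theorem 2*(ii) *and the converse in Corollary 1.* Pass to a subsequence on which $\ell_n$ is bounded and $J$ is constant. Along it $d_n\to0$. For nonzero $a\in\mathcal V_q\cap[-1,1]^m$, the laws of the data under $\mu_0$ and $\mu_a$ are within $1/n$ in total variation, by (S3) and (S4). This proves Theorem 2(ii).

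For complete proxies, let $\varphi$ be the standard normal density and $p$ the Legendre polynomial of degree $J+1$ on $[0,1]$. For small $\epsilon>0$, compare the joint densities $\varphi(y-u)$ and $\varphi(y-u)+\epsilon p(u)1(0\le y\le1)$ of $(\xi_i,y_i)$. They have different designs, both with mean $1/2$, and the same measures (S3). Both are complete, since $\int g(u)\varphi(y-u)\,du=0$ for $y>1$ forces $g=0$ by analyticity. The same argument applies. $\square$

*Proof of Theorem 3*(ii). Given an estimator $\tilde f$, represented with uniform design, let $\tilde F$ be the distribution function of $\int\tilde f(U,v)\,dv-1/2$. Let $\tilde a_i$ be $8\pi m^2\int_{I_i}\{\tilde F(u)-u\}\sin(2\pi mu)\,du$, truncated to $[-1,1]$. This formula returns $a_i$ when applied to $F_a$, so

$$
\|\tilde a-a\|^2\le2\sum_i|\tilde a_i-a_i|\le16\pi m^2\int|\tilde F-F_a|\le16\pi m^2\delta_1(\tilde f,f).
$$

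We use the van Trees argument (Gill & Levit, 1995). Give $a$ the prior density $\varpi(a)=\prod_i\cos^2(\pi a_i/2)$, whose Fisher information is $\pi^2I$. Condition on $q$ and on a graph $A^+$ of maximum degree at most $J$. Then $b(a)=E(\tilde a\mid a,q,A^+)$ is a polynomial in $a$ that is constant along $\mathcal V_q$.

For a unit vector $v\in\mathcal V_q$, integration by parts gives $\int v^{\rm T}\{b(a)-a\}\,\partial_v\varpi(a)\,da=1$. The Cauchy–Schwarz and Jensen inequalities then show that the conditional mean of $\{v^{\rm T}(\tilde a-a)\}^2$ is at least $\pi^{-2}$. Sum over an orthonormal basis of $\mathcal V_q$ and use (S4). The Bayes risk in $\delta_1$ is at least $(1-1/n)/(32\pi^3m)$ for each $q$. The prior does not depend on $q$, so averaging over (6) proves the result. $\square$

### S5. Proof of Theorem 3(i)

Since $\mathcal F(\alpha,M)\subseteq\mathcal F(2,M)$ for $\alpha>2$, assume that $\alpha\le2$. Put $\beta=\min(\alpha,1)$, $h=\log L$ and $\theta_k=Mk^{-\alpha-1/2}$, where $k$ ranges over powers of two. Throughout, $L$ is sufficiently large. We use the continuous versions $\phi_j=T\phi_j/\lambda_j$. Bessel's inequality gives

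$$
\sum_j\lambda_j^2\phi_j(u)^2\le M^2,\qquad\sum_j\lambda_j^2\{\phi_j(u)-\phi_j(v)\}^2\le M^2|u-v|^{2\beta}. \tag{S5}
$$

Write $\mathcal C_l$ for the Chebyshev polynomial of degree $l$. The standard facts that we use about these polynomials and about Jackson kernels are in DeVore & Lorentz (1993). We also use the following two results.

(a) If $p$ is a nonzero polynomial of degree at most $N$ and $\zeta$ is uniform on $[-1,1]^m$, then $\operatorname{pr}\{|p(\zeta)|\le\epsilon\sup_{[-1,1]^m}|p|\}\le4m\epsilon^{1/N}$ (Brudnyi & Ganzburg, 1973).

(b) For $N\ge2$ points in $\mathbb R^r$, there is a matrix $\Pi$ with at most $C\log N$ rows and $\|\Pi\|\le2r^{1/2}$ that multiplies each pairwise distance by a factor in $[1,2]$. This is the Johnson–Lindenstrauss lemma for a rescaled orthogonal projection (Dasgupta & Gupta, 2003).

**Lemma S3.** *For all $u$, $\sum_{j:|\lambda_j|\le\theta_k}\lambda_j^2\phi_j(u)^2\le Ck^{-2\alpha}$. At most $Ck$ eigenvalues exceed $\theta_k/2$ in modulus.*

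*Proof.* Let $g$ be a unit-norm combination of eigenfunctions with $|\lambda_j|\le\theta_k$. Then $\|Tg\|_2\le\theta_k$, and $Tg$ satisfies the same Hölder bounds as $f(\cdot,v)$. On an interval of length $1/k$ containing $u$, it is within $Mk^{-\alpha}$ of an affine function. The supremum of an affine function on that interval is at most $Ck^{1/2}$ times its $L^2(\mu)$ norm there. Hence $|Tg(u)|\le C(k^{1/2}\theta_k+k^{-\alpha})\le Ck^{-\alpha}$. Taking the supremum over $g$ proves the first claim.

Integrating that claim shows that at most $Ck^{-2\alpha}/\theta_{2k}^2\le Ck$ eigenvalues have modulus in $(\theta_{2k},\theta_k]$. Sum over scales, using $|\lambda_1|\le\theta_1$ and $\theta_{4k}\le\theta_k/2$. $\square$

The next lemma is a quantitative form of Theorem 1.

**Lemma S4.** *Let $2\le k\le L^{1/2}$. With probability at least $1-L^{-2}$ under (6), every $\phi_j$ with $|\lambda_j|>\theta_k$ is uniformly within $L^{-4}$ of a feature of cost at most $Ck^2h^2$.*

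*Proof.* Let $r$ be the number of eigenvalues with modulus above $\theta_k/2$. Then $r\le Ck\le L$, and we may assume that $r\ge1$. Define

$$
B(q)=\left\{\int\phi_j\,q\,(T^2q)^{l-1}d\mu\right\}_{j,l=1}^r,\qquad D(q)=\det B(q).
$$

The polynomial $D$ is homogeneous of degree $N=r(r+1)/2$. We find one function at which it is not too small, deduce the same for most links, and then construct the features.

*Step* 1: *a well-conditioned configuration.* Choose $u_1,\ldots,u_r$ to maximize $|\det\Phi|$, where $\Phi_{ij}=\phi_j(u_i)$. By Cramer's rule, each vector $\{\phi_j(u)\}_{j\le r}$ is a combination of the rows of $\Phi$ with coefficients in $[-1,1]$. For a unit vector $a$, it follows that $1\le\|\sum a_j\phi_j\|_\infty\le r^{1/2}\|\Phi a\|$. Thus the least singular value of $\Phi$ is at least $r^{-1/2}$. By Bessel's inequality, the matrix $S_{il}=\int f(u_i,v)f(v,u_l)\,d\mu(v)$ satisfies

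$$
S\succeq(\theta_k/2)^2\Phi\Phi^{\rm T}\succeq L^{-C}I.
$$

Let $\omega_1,\ldots,\omega_r$ be the zeros of $\mathcal C_r$. They are at distance at least $1/(2r^2)$ from $\pm1$, and the matrix $\{\mathcal C_{l-1}(\omega_i)\}_{i,l}$ has orthogonal columns of norm at least $(r/2)^{1/2}$. Choose $c$ within $L^{-5}$ of $S^{-1}\omega$ in each coordinate, with every $|c_i|\ge L^{-5}$, and put $z=Sc$. Then $\sum|c_i|\le L^C$ and $|z_i-\omega_i|\le M^2L^{-4}$.

Since $|\mathcal C_l'|\le l^2$ on $[-1,1]$, the matrix $V=\{\mathcal C_{l-1}(z_i)\}_{i,l}$ is within $M^2/L$ in norm of the preceding Chebyshev matrix. Its least singular value is therefore at least $1/2$, and that of $B_0=\Phi^{\rm T}\operatorname{diag}(c)V$ is at least $L^{-6}$.

*Step* 2: *replacement of points by cosine polynomials.* Let $\kappa_i$ be proportional to

$$
\cos^{2K}\{\pi(u-u_i)/2\}+\cos^{2K}\{\pi(u+u_i)/2\},
$$

with $\int\kappa_i\,d\mu=1$. The displayed function is a combination of $1,\cos(\pi u),\ldots,\cos(K\pi u)$. On $[0,1]$ it is at most $2\exp\{-K(u-u_i)^2\}$, and its integral is at least $K^{-1/2}/C$. Hence $\kappa_i$ has mass at most $CK^{1/2}\exp(-K^{1/2})$ outside $|u-u_i|\le K^{-1/4}$.

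Put $w=\sum c_i\kappa_i$. When $|u-u_i|\le K^{-1/4}$, Hölder continuity and (S5) give

$$
|T^2w(u)-z_i|+|\phi_j(u)-\phi_j(u_i)|\le L^CK^{-\beta/4}\qquad(j\le r).
$$

For all $u$ and $j,l\le r$, we have $|\phi_j\mathcal C_{l-1}(T^2w)|\le L^{CL}$. Take $K=\lceil L^{C_1}\rceil$, with $C_1\ge3$ a sufficiently large constant. The matrix $\{\int\phi_jw\,\mathcal C_{l-1}(T^2w)\,d\mu\}_{j,l}$ is then within $L^{-7}$ of $B_0$ in norm, so its determinant has modulus at least $L^{-7r}$. As $\mathcal C_l$ has leading coefficient at most $2^l$, column operations give

$$
|D(w)|\ge2^{-N}L^{-7r}\ge L^{-8N}.
$$

The cosine coefficients of $w$ are bounded by $2\int|w|\,du\le4\sum|c_i|\le L^C$.

*Step* 3: *most links.* Condition on $(\zeta_i)_{i>K}$, and regard $D(q)$ as a polynomial $p$ in $\zeta_0,\ldots,\zeta_K$. There is a point $\zeta^*\in[-1,1]^{K+1}$ at which these terms of (6) sum to $L^{-C}w$. The polynomial $a\mapsto p(a\zeta^*)$ has degree $N$ and leading coefficient $L^{-CN}D(w)$. A monic polynomial of degree $N$ reaches modulus at least $2^{1-N}$ on $[-1,1]$, so $\sup|p|\ge L^{-CN}$ on the cube. By (a), after increasing $C$, we have $|D(q)|\ge L^{-CN}$ with probability at least $1-L^{-2}$.

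*Step* 4: *the features.* The entries of $B(q)$ are at most $M^{2r}$ in modulus. On the event of Step 3, Cramer's rule bounds those of $B(q)^{-1}$ by $L^{Cr^2}$. Its $j$th column gives a function

$$
g_j=\sum_{l\le r}b_l\,q(T^2q)^{l-1},\qquad\sum_l|b_l|+\|g_j\|_2\le L^{Cr^2},
$$

such that $g_j-\phi_j$ is orthogonal to $\phi_1,\ldots,\phi_r$. On their orthogonal complement $T$ has norm at most $\theta_k/2$. For $|\lambda_j|>\theta_k$ and $m\ge1$, the feature $\psi_j=\lambda_j^{-m}T^mg_j$ therefore satisfies

$$
\|\psi_j-\phi_j\|_\infty\le M\theta_k^{-1}2^{1-m}L^{Cr^2}.
$$

This is at most $L^{-4}$ for some $m\le Cr^2h$. The trees in $\psi_j$ have at most $m+2r$ edges, and the absolute sum of their coefficients is at most $\exp(Cr^2h^2)$. $\square$

Features need not be uniformly bounded in the fitted model, so we require a polynomial approximation that is valid on the whole space.

**Lemma S5.** *Let $F:\mathbb R^\nu\to\mathbb R^r$ satisfy $\|F\|\le R$ and $\|F(z)-F(z')\|\le\sum_ia_i|z_i-z_i'|$. For integers $m_i\ge1$, put $\chi(z)=\prod_i\{1+(z_i^2/2)^{m_i}\}-1$. There is a polynomial map $p$, of degree at most $m_i$ in $z_i$, such that*

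$$
\|F(z)-p(z)\|\le C\sum_ia_i/m_i+3R\chi(z)\qquad(z\in\mathbb R^\nu).
$$

*The coefficients of each component of $p$ have absolute sum at most $R\,8^{\sum m_i}$.*

*Proof.* Jackson's kernel of order $m$ is an even trigonometric probability density of degree at most $m$, with first absolute moment at most $C/m$. Convolve $F(2\cos t_1,\ldots,2\cos t_\nu)$ with the product of these kernels of orders $m_i$. The result is a polynomial $p$ in the variables $z_i=2\cos t_i$. On $[-2,2]^\nu$ it satisfies $\|p\|\le R$ and $\|F-p\|\le C\sum a_i/m_i$.

Outside that cube, Chebyshev's growth bound, applied one coordinate at a time, gives $\|p(z)\|\le R\prod_{i:|z_i|>2}|z_i|^{m_i}\le R\{1+\chi(z)\}$. There $\chi\ge1$, so $\|F-p\|\le3R\chi$.

Finally, the coefficients of each component in the basis $\prod_i\mathcal C_{l_i}(z_i/2)$ are at most $2^\nu R$ in modulus, and the monomial coefficients of $\mathcal C_l(z/2)$ have absolute sum at most $2^l$. The total is at most $R\prod_i2^{m_i+2}$. $\square$

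*Completion of the proof.* Put $\varepsilon=(h^7/L)^{\alpha/2}\ge1/L$, and let $k^*$ be the largest power of two not exceeding $(L/h^7)^{1/2}$. We work on the intersection of $\mathcal E_n$ with the events of Lemma S4 for $k=2,4,\ldots,k^*$. Its complement has probability at most $L^{-1}+n^{-1/5}$. The single-edge constraint in (4) ensures that $\delta_1(\hat f,f)\le3$ always, so the complement contributes $O(\varepsilon)$ to the risk.

For each $j$ with $\theta_k<|\lambda_j|\le\theta_{k/2}$, take the feature $\psi_j$ supplied at scale $k$. Form $X$ and $X'$ as in Lemma S2, and let $X_k$ be the block of $X$ at scale $k$. Lemmas S2 and S3 give

$$
\delta_1(\hat f,f)\le C\varepsilon+4W_1(X,X'),\qquad\sup_u\|X_k(u)\|\le Ck^{-\alpha}.
$$

It remains to show that $W_1(X,X')\le C\varepsilon$.

We first reduce the dimension. By (S5), there is a grid of at most $L^C$ points of $[0,1]$ such that every $X(u)$ is within $CL^{-3}$ of its value at a grid point. Apply (b) to the origin and the grid values of $X_k$, obtaining $\Pi_k$. Then $\|\Pi_kX_k(u)\|\le a_k$ for all $u$, where $a_k=Ck^{-\alpha}$. The vector $Z=(\Pi_kX_k/a_k)_k$ takes values in $[-1,1]^\nu$, with $\nu\le Ch^2$. Its $i$th coordinate, belonging to scale $k_i$ say, is a feature of cost at most $Ck_i^2h^2$. For grid points $u$ and $v$,

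$$
\|X(u)-X(v)\|^2\le\sum_ia_{k_i}^2\{Z_i(u)-Z_i(v)\}^2.
$$

By Kirszbraun's theorem, the map $Z(u)\mapsto X(u)$ extends from the grid to a map $\Gamma$ on $\mathbb R^\nu$ that is 1-Lipschitz for this weighted Euclidean norm. Projecting onto a ball, we may assume that $\|\Gamma\|\le2M$. Approximation by grid points gives $\|X-\Gamma(Z)\|\le CL^{-2}$ everywhere.

Now take $m_i=\lfloor L/(k_i^2h^5)\rfloor\ge\lfloor h^2\rfloor$. Then

$$
\sum_i\frac{a_{k_i}}{m_i}\le\frac{Ch^7(k^*)^{2-\alpha}}L\le C\varepsilon,\qquad\sum_im_ik_i^2h^2\le\frac{CL}h.
$$

Let $F$ satisfy the conditions of Lemma S5 with weights $a_{k_i}$ and $R=2M$, and let $p$ be its approximation. The features $\chi(Z)$ and the components of $p(Z)$ have cost $O(L/h)$, so (S2) applies to them. On $[-1,1]^\nu$ we have $\chi\le(1+2^{-\lfloor h^2\rfloor})^\nu-1\le1/L$, and hence $E\chi(Z')\le2/L$. Here and until the end of the proof, expectations are over the designs only. Lemma S5 yields

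$$
\sup_u\|F\{Z(u)\}-p\{Z(u)\}\|\le C\varepsilon,\qquad E\|F(Z')-p(Z')\|\le C\varepsilon. \tag{S6}
$$

First take $F=\Gamma$. The feature $\|X-p(Z)\|^2$ also has cost $O(L/h)$, so

$$
E\|X'-p(Z')\|^2\le E\|X-p(Z)\|^2+e^{-L}\le C\varepsilon^2.
$$

Together with (S6), this gives $E\|X'-\Gamma(Z')\|\le C\varepsilon$.

Next take $F=g\circ\Gamma$, where $g$ is any real 1-Lipschitz function with $g(0)=0$. By (S2) and (S6), $|Eg\{\Gamma(Z)\}-Eg\{\Gamma(Z')\}|\le C\varepsilon$. Kantorovich duality gives $W_1\{\Gamma(Z),\Gamma(Z')\}\le C\varepsilon$. The triangle inequality now shows that $W_1(X,X')\le C\varepsilon$. $\square$

### S6. Proofs of Theorem 4 and Proposition 1

*Proof of Theorem 4.* Write $\Delta=\Delta_n$ and $s=\lfloor(\log n)/\Delta\rfloor$. The matrices have dimension at most $C^s$. Their entries involve trees with at most $2s+1$ edges and maximum degree at most $2\Delta$. Lemma S1, applied also to $\hat\rho_n$, gives

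$$
\|\hat G-G\|+\|\hat H-H\|=O_p\{n^{-1/2}(C\Delta)^{s+1}\}=o_p(\eta_n).
$$

We work on the event that this sum is below $\eta_n$. Consider the quotient

$$
Q(b)=\frac{b^{\rm T}(\hat H-\eta_nI)b}{b^{\rm T}(\hat G+\eta_nI)b}.
$$

If $Q(b)>0$, then $\psi=b^{\rm T}\Psi$ is nonzero and $Q(b)\le\int\psi T\psi\,d\mu/\|\psi\|_2^2$. The Courant–Fischer formula therefore gives $\hat\lambda_j^+\le\lambda_j^+$.

For the reverse bound, take orthonormal eigenfunctions $\phi_i^+$ for $\lambda_1^+,\ldots,\lambda_j^+$. Fix $i\le j$ and put $\lambda=\lambda_i^+$. The projections of features onto the eigenspace of $\lambda$ form a dense subspace of a finite-dimensional space. Hence some fixed feature $g_i$ has projection exactly $\phi_i^+$.

Let $p(z)=\prod(z-\lambda')/(\lambda-\lambda')$, the product being over distinct eigenvalues $\lambda'\ne\lambda$ with $|\lambda'|>e^{-\Delta}\lambda$. Since the eigenvalues are square summable, there are at most $Ce^{2\Delta}=O\{(\log\log n)^2\}$ factors. As $\lambda$ is isolated, both the absolute coefficient sum of $p$ and its supremum on the spectrum are at most $n^{o(1)}$.

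For large $n$, the feature $\psi_i=(T/\lambda)^{\lfloor s/2\rfloor}p(T)g_i$ equals $b_i^{\rm T}\Psi$ with $\|b_i\|\le n^{o(1)}$, and

$$
\|\psi_i-\phi_i^+\|_2\le n^{o(1)}e^{-\Delta\lfloor s/2\rfloor}=n^{-1/2+o(1)}.
$$

The vectors $b_1,\ldots,b_j$ are thus linearly independent. For $b=\sum a_ib_i$ with $\|a\|=1$, the numerator of $Q(b)$ is at least $\lambda_j^+-n^{-1/2+o(1)}$ and its denominator is at most $1+n^{-1/2+o(1)}$. Courant–Fischer gives $\hat\lambda_j^+\ge\lambda_j^+-n^{-1/2+o(1)}$. The argument applies equally to $-T$. $\square$

*Proof of Proposition 1.* Features of the form $T\psi$ are dense in the finite-dimensional range of $T$, and so fill it. Let $\Psi$ now list all rooted trees up to a fixed size large enough that their span contains this range, and define $G$ and $H$ as before. Then $f(u,v)=\Psi(u)^{\rm T}G^+HG^+\Psi(v)$ almost everywhere, where $G^+$ is the Moore–Penrose inverse.

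Substituting this expression shows that the density of a fixed graph is a polynomial in the entries of $G^+HG^+$ and in finitely many integrals of products of coordinates of $\Psi$. These integrals, and the entries of $G$ and $H$, are marked tree densities. By Lemma S1 they are estimated with error $O_p(n^{-1/2})$.

Estimate $G^+$ by inverting only the eigenvalues of $\hat G$ above $n^{-1/4}$. With probability tending to one, this agrees with a fixed matrix function that is smooth near $G$ and equals $G^+$ at $G$. Its error is therefore also $O_p(n^{-1/2})$, and substitution proves the claim. $\square$
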